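\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CVaR}{\mathrm{CVaR}_\alpha}

\title{A Short Regret Proof for CVaR Bayesian Optimization\\ with Unknown Hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm HE-CV-UCB of Margraf et al.\ minimizes the Conditional Value-at-Risk (CVaR) of a black-box function whose kernel is known only to lie in a finite set $\Theta$. Its regret analysis removes the rounds in which a candidate is eliminated, and must then repair the gaps this leaves in the residual sums of other candidates. We give a proof that removes no round. Each residual sum consists of a part that passed the algorithm's own test and one final term. That term is at most of order $\sqrt{T\log T}$ under every kernel, however misspecified. The regret theorem follows by Cauchy--Schwarz. The argument also lowers the factor on the leading term from $|\Theta|$ to $\sqrt{|\Theta|}$.
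\end{abstract}

\section{Introduction}

Risk-averse Bayesian optimization (BO) uses a Gaussian process (GP) surrogate to find a design that performs well in unfavorable environments. Its guarantees usually require the right kernel. \citet{margraf} weaken this requirement to a finite set $\Theta$ of candidates, one of which is well specified. In each round, their algorithm HE-CV-UCB selects an optimistic and a pessimistic candidate and tests both against their accumulated prediction errors. Their Theorem~1 bounds the cumulative regret by
\begin{equation}\label{eq:target}
\mathcal O\bigl(|\Theta|B+|\Theta|\sqrt{\xi_TT}+\beta_T|\Theta|\sqrt{T\gamma_T}\bigr).
\end{equation}

The difficult part of their proof is the interaction of the two tests. A failed test gives no upper bound on a residual sum, so the rounds with an elimination are declared critical and charged separately. But each round serves two candidates, and deleting it can leave a gap in the history of the one that survives. The tests control only sums without gaps. The proof must therefore sort the deleted rounds by which test fired, recover each missing residual from two partial sums, and count the gaps.

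We observe that nothing has to be deleted. The regret bound already has room for an error of order $\sqrt T$ per candidate, and a GP posterior mean computed from $T$ bounded observations is never of larger order. So even the residual that causes an elimination can stay in its sum. This note makes two \textbf{contributions}.
\begin{itemize}
\item We prove \eqref{eq:target} without critical rounds, without counting eliminations, and without any interaction between the tests. In their place we use a two-line inequality for posterior means (Lemma~\ref{lem:mean}) and the Gaussian tail bound for a single observation.
\item The same proof gives a sharper bound, whose leading term is $\mathcal O(\beta_T\sqrt{|\Theta|T\gamma_T})$. This answers, to leading order in $T$, the question of \citet{margraf} whether a second test has to cost a further factor $\sqrt{|\Theta|}$.
\end{itemize}
For noise variance below one, the confidence band quoted by \citet{margraf} needs a correction of normalization, whichever proof is used. Section~\ref{sec:setting} explains this, and our theorem covers both natural corrections.

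\section{Related Work}

\paragraph{Optimizing risk measures.}
\citet{cakmak} study BO of risk measures, and \citet{nguyen} prove regret bounds for CVaR with a known kernel. The only earlier analysis of HE-CV-UCB that we know is that of \citet{margraf}. Steps~1 and~2 of our proof, which show that the correct candidate survives and bound the regret of one round, are their arguments in condensed form. Our Step~3 replaces their Steps~3--5.

\paragraph{Elimination and misspecification.}
The residual test and its analysis through critical rounds are due to \citet{ziomek}, who obtain a factor $\sqrt{|\Theta|}$ with one test per round. Our noise bound and the final use of Cauchy--Schwarz follow their work. \citet{sandberg} also use critical rounds, for Thompson sampling. Treating a learner's last round separately is familiar from regret balancing \citep{balancing}. These analyses bound the \emph{regret} of the exceptional round, whereas we bound its \emph{residual}. The inequality we use for this is known. It is a form of Lemma~2 of \citet{bogunovic}, and we derive it from the variance decomposition in Proposition~1 of \citet{vakili}. What is new here is its use to dispense with critical rounds.

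\section{CVaR Bayesian Optimization}\label{sec:setting}

Let $f:\mathcal X\times\mathcal W\to\mathbb R$ be an unknown loss, and let $W$ have a known distribution on the finite set $\mathcal W$ of scenarios. For $\alpha\in(0,1)$, $\CVaR[Z]$ is the average of the quantiles of $Z$ over the levels in $(\alpha,1)$. We abbreviate $c[h](x):=\CVaR[h(x,W)]$. Quantiles are monotone and commute with adding a constant, so for every $g\in\mathbb R$,
\begin{equation}\label{eq:mono}
h(x,\cdot)\le h'(x,\cdot)+g\quad\Longrightarrow\quad c[h](x)\le c[h'](x)+g .
\end{equation}
In round $t$ the learner queries $z_t=(x_t,w_t)$ and receives $y_t=f(z_t)+\varepsilon_t$, with i.i.d.\ noise $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$. For a minimizer $x^\star$ of $c[f]$, the regret is
\[
R_T:=\sum_{t=1}^T r_t,\qquad r_t:=c[f](x_t)-c[f](x^\star).
\]

Each candidate $\theta\in\Theta$ is a zero-mean GP whose kernel satisfies $k_\theta(z,z)\le1$. It is \emph{well specified} if $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k_\theta$. As usual, these spaces are separable, and all optimizers exist and are chosen measurably. With GP noise parameter $\lambda\ge\sigma_\varepsilon^2$, the posterior after $t$ rounds is given by
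\[
\mu_t^\theta(z)=v^\top(K_t^\theta+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^\theta(z)^2=k_\theta(z,z)-v^\top(K_t^\theta+\lambda I)^{-1}v,
\]
where $K_t^\theta=(k_\theta(z_i,z_j))_{i,j\le t}$ and $v=(k_\theta(z_i,z))_{i\le t}$. The maximum information gain $\gamma_t^\theta$ is the supremum of $\frac12\ln\det(I+\sigma_\varepsilon^{-2}K_t^\theta)$ over all sequences of $t$ queries. For $\delta\in(0,1)$ and a multiplier $\nu\ge\sigma_\varepsilon/\sqrt\lambda$, set
\begin{equation}\label{eq:params}
\beta_t^\theta:=B+\nu\sqrt{2\bigl(\gamma_{t-1}^\theta+1+\ln(2/\delta)\bigr)},\qquad
\xi_t:=2\sigma_\varepsilon^2\ln\frac{4|\Theta|\pi^2t^2}{3\delta}.
\end{equation}
Both are nondecreasing in $t$. Write $\beta_T:=\max_\theta\beta_T^\theta$ and $\gamma_T:=\max_\theta\gamma_T^\theta$. The confidence bounds of candidate $\theta$ are
\[
l_{t-1}^\theta:=\mu_{t-1}^\theta-\beta_t^\theta\sigma_{t-1}^\theta,\qquad
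u_{t-1}^\theta:=\mu_{t-1}^\theta+\beta_t^\theta\sigma_{t-1}^\theta .
\]

Like the original proof, ours quotes two standard facts about a single GP.

\paragraph{Confidence band.}
Let $\theta^\star$ be well specified. With probability at least $1-\delta/2$, for all $z$ and all $t\ge0$,
\[
|f(z)-\mu_t^{\theta^\star}(z)|\le
\Bigl(B+\frac{\sigma_\varepsilon}{\sqrt\lambda}\sqrt{\ln\det(I+K_t^{\theta^\star}/\lambda)+2\ln(2/\delta)}\Bigr)\sigma_t^{\theta^\star}(z).
\]
This is the self-normalized bound of \citet{abbasi}. See \citet[Theorem~2.1]{durand} for this form, and \citet[Theorem~1]{whitehouse} for the underlying inequality in any separable Hilbert space. The log-determinant is at most $2\gamma_t^{\theta^\star}$, so the following event has probability at least $1-\delta/2$:
\[
\textbf{Event A:}\qquad l_{t-1}^{\theta^\star}\le f\le u_{t-1}^{\theta^\star}\quad\text{for all }t\ge1 .
\]

\paragraph{Sum of variances.}
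For every $\theta$ and every sequence of queries \citep[Lemmas~5.3 and~5.4]{srinivas},
\begin{equation}\label{eq:info}
\sum_{t=1}^T\sigma_{t-1}^\theta(z_t)^2\le\frac{\ln\det(I+K_T^\theta/\lambda)}{\ln(1+1/\lambda)}\le C\gamma_T,
\qquad C:=\frac2{\ln(1+1/\lambda)}.
\end{equation}

\paragraph{Normalization.}
\citet{margraf} use \eqref{eq:params} with $\nu=\sigma_\varepsilon$, which our setting allows whenever $\lambda\ge1$. They take this multiplier from \citet{chowdhury}, where $\lambda$ is slightly above one, but their appendix quotes it with $\lambda=\sigma_\varepsilon^2$. For $\sigma_\varepsilon\ge1$ that choice is covered as it stands. For $\sigma_\varepsilon<1$ it omits the factor $1/\sqrt\lambda$ in the band, and the regret bound itself can then fail (Appendix~\ref{app:norm}). One can either keep their $\beta_t^\theta$ and take $\lambda=1$, or keep $\lambda=\sigma_\varepsilon^2$ and take $\nu=1$. We cover both. The condition on $\nu$ serves only to guarantee Event~A, so our proof applies to their parameters wherever their quoted band is valid.

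\section{CVaR BO with a Finite Candidate Set}

\subsection{The algorithm}

We recall HE-CV-UCB. As in the original analysis, it starts without data and with $\Theta_0=\Theta$.

\paragraph{Selection.}
Given the surviving set $\Theta_{t-1}$, round $t$ chooses
\begin{align}
(x_t,\theta_t)&\in\operatorname*{arg\,min}_{x\in\mathcal X,\ \theta\in\Theta_{t-1}}c[l_{t-1}^\theta](x),\label{eq:opt}\\
\vartheta_t&\in\operatorname*{arg\,max}_{\theta\in\Theta_{t-1}}c[u_{t-1}^\theta](x_t),\label{eq:pess}\\
w_t&\in\operatorname*{arg\,max}_{w\in\mathcal W}\bigl[u_{t-1}^{\vartheta_t}(x_t,w)-l_{t-1}^{\theta_t}(x_t,w)\bigr].\label{eq:lace}
\end{align}

\paragraph{Elimination.}
Define the residual and the width of candidate $\theta$ in round $t$ by
\[
\eta_t^\theta:=y_t-\mu_{t-1}^\theta(z_t),\qquad b_t^\theta:=\beta_t^\theta\sigma_{t-1}^\theta(z_t).
\]
Each candidate has two \emph{streams} of rounds, $S_t^\theta:=\{i\le t:\theta_i=\theta\}$ and $\hat S_t^\theta:=\{i\le t:\vartheta_i=\theta\}$. After observing $y_t$, the algorithm tests
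\begin{equation}\label{eq:test}
\Bigl|\sum_{i\in S}\eta_i^\theta\Bigr|\le\sqrt{\xi_t|S|}+\sum_{i\in S}b_i^\theta
\end{equation}
for $(\theta,S)=(\theta_t,S_t^{\theta_t})$ and for $(\theta,S)=(\vartheta_t,\hat S_t^{\vartheta_t})$. It obtains $\Theta_t$ by removing any candidate that fails. To define the process on every outcome, let it repeat a fixed query if no candidate is left.

\subsection{Regret guarantee}

A candidate that is selected again must have passed its previous test. Hence \eqref{eq:test} controls each stream up to its last round. For that one round we use the following inequality, which assumes no relation between the data and the kernel.

\begin{lemma}[Size of a posterior mean]\label{lem:mean}
For all $\theta$, $t$, $z$ and all data, $|\mu_t^\theta(z)|\le\sigma_t^\theta(z)\,\|y_{1:t}\|_2/\sqrt\lambda$.
\end{lemma}

With high probability, this will bound every single residual by
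\[
D_T:=\bigl(B+\sqrt{\xi_T}\bigr)\bigl(1+\kappa_T\sqrt{T/\lambda}\bigr),
\qquad\text{where }\kappa_T:=\min\bigl\{1,\sqrt{C\gamma_T}\bigr\}.
\]

\begin{theorem}[Cumulative regret of HE-CV-UCB]\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that some $\theta^\star\in\Theta$ is well specified. Then, with probability at least $1-\delta$,
\begin{align}
R_T&\le2\sqrt{|\Theta|\xi_TT}+4\beta_T\sqrt{C|\Theta|T\gamma_T}+2|\Theta|D_T\label{eq:sharp}\\
&\le2|\Theta|B+\Bigl(4+\frac2{\sqrt\lambda}\Bigr)|\Theta|\Bigl(\sqrt{\xi_TT}+\beta_T\sqrt{CT\gamma_T}\Bigr).\label{eq:orig}
\end{align}
\end{theorem}

Inequality \eqref{eq:orig} is the bound \eqref{eq:target} of \citet{margraf}. The implied constant depends only on the GP noise parameter $\lambda$, on which their constant also depends through $C$. In the sharper form \eqref{eq:sharp}, the term linear in $|\Theta|$ has a bound that does not involve the information gain, since $\kappa_T\le1$. Appendix~\ref{app:proofs} contains the complete proofs.

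\section{Conclusion}

The two tests of HE-CV-UCB can be analyzed separately. Every stream contributes one passed test and one further residual, and the posterior formula bounds that residual whether or not the kernel is correct. This gives the regret theorem, with a smaller leading term, by a single summation over streams.

\paragraph{Limitations and future work.}
We obtain the factor $\sqrt{|\Theta|}$ only to leading order in $T$, and leave open whether the term $|\Theta|D_T$ can be reduced. That term contains a factor $1/\sqrt\lambda$ which the original argument avoids. It is at most one when $\lambda\ge1$, the range in which the original multiplier $\nu=\sigma_\varepsilon$ is justified, but it enlarges the constant when $\lambda$ is small.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Drop the index $\theta$ and put $a=(K_t+\lambda I)^{-1}v$. Since $a^\top v=a^\top K_ta+\lambda\|a\|_2^2$,
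\[
\sigma_t(z)^2=\bigl[k(z,z)-2a^\top v+a^\top K_ta\bigr]+\lambda\|a\|_2^2\ge\lambda\|a\|_2^2,
\]
the bracket being nonnegative because $k$ is positive semidefinite. Now apply Cauchy--Schwarz to $\mu_t(z)=a^\top y_{1:t}$.
\end{proof}

The proof of Theorem~\ref{thm:main} has three steps.

\paragraph{Step 1: The correct candidate survives.}
Let $S$ consist of the first $n$ rounds of $S_T^{\theta^\star}$, or of all of them if there are fewer. Whether $t\in S$ is decided before $\varepsilon_t$ is drawn. Conditioning round by round gives $\mathbb E\exp(s\sum_{t\in S}\varepsilon_t-s^2\sigma_\varepsilon^2|S|/2)=1$ for all real $s$. As $|S|\le n$, Chernoff's bound yields
\[
\mathbb P\Bigl(\Bigl|\sum_{t\in S}\varepsilon_t\Bigr|>\sqrt{\xi_nn}\Bigr)\le2e^{-\xi_n/(2\sigma_\varepsilon^2)}=\frac{\delta}{4|\Theta|}\cdot\frac6{\pi^2n^2}.
\]
The same bound holds for $\hat S_T^{\theta^\star}$, and for $\mathbb P(|\varepsilon_n|>\sqrt{\xi_n})$. Sum over $n$ and over these three families of events, of which the first two coincide if $|\Theta|=1$. The total is at most $\delta/2$. Since $\xi_t$ is nondecreasing, the following event has probability at least $1-\delta/2$:
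\[
\textbf{Event B:}\qquad|\varepsilon_t|\le\sqrt{\xi_t}\ \text{ and }\ \Bigl|\sum_{i\in S}\varepsilon_i\Bigr|\le\sqrt{\xi_t|S|}
\quad\text{for all }t\le T,\ S\in\{S_t^{\theta^\star},\hat S_t^{\theta^\star}\}.
\]
From now on assume Events A and B, which hold together with probability at least $1-\delta$. Event~A gives $|\eta_i^{\theta^\star}-\varepsilon_i|\le b_i^{\theta^\star}$. By Event~B and the triangle inequality, $\theta^\star$ passes every test \eqref{eq:test} and is never eliminated.

\paragraph{Step 2: Regret of one round.}
Put $g_t:=u_{t-1}^{\vartheta_t}(z_t)-l_{t-1}^{\theta_t}(z_t)$. Using \eqref{eq:mono} and $\theta^\star\in\Theta_{t-1}$, we have
\begin{align*}
c[f](x_t)&\overset{\text{A}}{\le}c[u_{t-1}^{\theta^\star}](x_t)
\overset{\eqref{eq:pess}}{\le}c[u_{t-1}^{\vartheta_t}](x_t)
\overset{\eqref{eq:lace}}{\le}c[l_{t-1}^{\theta_t}](x_t)+g_t\\
&\overset{\eqref{eq:opt}}{\le}c[l_{t-1}^{\theta^\star}](x^\star)+g_t
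\overset{\text{A}}{\le}c[f](x^\star)+g_t .
\end{align*}
Therefore, in every round,
\begin{equation}\label{eq:round}
r_t\le g_t=\bigl(b_t^{\theta_t}+\eta_t^{\theta_t}\bigr)+\bigl(b_t^{\vartheta_t}-\eta_t^{\vartheta_t}\bigr).
\end{equation}

\paragraph{Step 3: Summing over streams.}
The reproducing property gives $|f|\le B$, so $|y_t|\le B+\sqrt{\xi_T}$ by Event~B. Also $\sigma_{t-1}^\theta(z_t)\le\kappa_T$, by $k_\theta(z,z)\le1$ and \eqref{eq:info}. Lemma~\ref{lem:mean} now gives
\[
|\eta_t^\theta|\le|y_t|+|\mu_{t-1}^\theta(z_t)|\le D_T\qquad\text{for all }\theta\in\Theta,\ t\le T .
\]

Fix $\theta$ and a nonempty stream $S\in\{S_T^\theta,\hat S_T^\theta\}$. The candidate was still available in round $\max S$. So the set $S\setminus\{\max S\}$ is either empty or passed the test \eqref{eq:test}. Adding the last residual, and then using Cauchy--Schwarz with \eqref{eq:info}, we get for either sign
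\begin{equation}\label{eq:stream}
\sum_{t\in S}\bigl(b_t^\theta\pm\eta_t^\theta\bigr)
\le\sqrt{\xi_T|S|}+2\sum_{t\in S}b_t^\theta+D_T
\le\bigl(\sqrt{\xi_T}+2\beta_T\sqrt{C\gamma_T}\bigr)\sqrt{|S|}+D_T .
\end{equation}
The $2|\Theta|$ streams have total size $2T$, so $\sum_S\sqrt{|S|}\le2\sqrt{|\Theta|T}$. Summing \eqref{eq:round} over all rounds and applying \eqref{eq:stream} to each stream proves \eqref{eq:sharp}. Finally, \eqref{eq:orig} follows from $\sqrt{|\Theta|}\le|\Theta|$ and
\[
D_T\le B+\sqrt{\xi_TT}+\frac1{\sqrt\lambda}\Bigl(\sqrt{\xi_TT}+\beta_T\sqrt{CT\gamma_T}\Bigr),
\]
which uses $\kappa_T\le1$ and $B\kappa_T\le\beta_T\sqrt{C\gamma_T}$. \qed

\begin{remark}[Dependence on $|\Theta|$]
Let $T\to\infty$ with all other parameters fixed, and suppose that $k_\theta(z,z)>0$ for some $\theta$ and $z$. Repeating the query $z$ shows that $\gamma_T=\Omega(\ln T)$. Hence $B+\sqrt{\xi_T}=\mathcal O(\beta_T)$, and the first and third terms of \eqref{eq:sharp} are $\mathcal O(\beta_T\sqrt T)$. The bound \eqref{eq:sharp} thus equals $(4+o(1))\,\beta_T\sqrt{C|\Theta|T\gamma_T}$. This is the dependence on $|\Theta|$ that \citet{ziomek} obtain with a single test.
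\end{remark}

\section{Why the Normalization Matters}\label{app:norm}

This example is not used in the proof. It shows that \eqref{eq:target}, with a constant independent of $\delta$, can fail when $\nu=\sigma_\varepsilon$ and $\lambda=\sigma_\varepsilon^2<1$.

Take one candidate, one scenario, $\mathcal X=[0,1]$, $k(x,x')=xx'$, $f(x)=-x$ and $B=1$. Let $\nu=\sigma_\varepsilon=\frac12$, $\lambda=\frac14$ and $\delta=1/T$. Then $\gamma_T=\frac12\ln(1+4T)$ and $\beta_T=(\frac12+o(1))\sqrt{3\ln T}$, so \eqref{eq:target} is $\mathcal O(\sqrt T\ln T)$.

The first query is $x_1=1$, and queries at $0$ do not change the posterior. As long as all later queries have been at $0$, the lower bound in round $t\ge2$ is
\[
l_{t-1}(x)=x\bigl(\tfrac45y_1-\beta_t/\sqrt5\bigr).
\]
Suppose that $\varepsilon_1>1+\frac{\sqrt5}4\beta_T$, an event of probability $T^{-15/32+o(1)}$. Then the slope is positive and the algorithm keeps choosing $x_t=0$. The residuals are $\eta_1=\varepsilon_1-1$ and $\eta_t=\varepsilon_t$ for $t\ge2$, while $b_1\ge1$. So on Event~B, whose probability bound does not depend on $\nu$, the candidate passes every test. Thus $R_T=T-1$ with probability at least $T^{-15/32+o(1)}-\delta/2$, which exceeds $\delta$ for large $T$.

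\end{document}
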